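# Efficiency Invariant Pruning in Causal Graphs with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable that is not needed to identify a causal effect may still be needed to estimate it as precisely as possible. For a single treatment in a graph without hidden variables, it is known which variables can be left unmeasured at no cost in asymptotic variance. With hidden variables the question has remained open: the model contains constraints beyond conditional independence, and no general closed form for the efficient influence function is available. We give a necessary and sufficient graphical criterion for discrete variables with a positive distribution. It covers every acyclic directed mixed graph and every identifiable effect of one or several treatments. There is a unique smallest set of additional variables that, together with the treatments and the responses, attains the efficiency bound. The effect is identifiable from these variables, and they can be found in polynomial time.

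## 1 Introduction

Every variable recorded in a study has a cost. When a causal graph is available at the planning stage, one would like to read from it which measurements can be omitted. Removing such variables is known as pruning. Tikka and Karvanen (2018) gave conditions under which pruning preserves the identifiability of a causal effect. We ask when it also preserves the smallest asymptotic variance that a regular estimator can achieve.

This question is well understood when there is one treatment and no hidden variable. Rotnitzky and Smucler (2020) characterized the graphs in which optimal covariate adjustment is fully efficient. Guo, Perković and Rotnitzky (2023) then gave a sound and complete criterion for all the variables that can be discarded. Both works rely on the fact that the efficient influence function of a Bayesian network is an explicit sum with one term per vertex, so that cancellations can be inspected directly.

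Less is known in the presence of hidden variables. Optimal adjustment sets have been studied by Smucler et al. (2022), by Runge (2021) and in a recent preprint (arXiv:2612.33308), but these results compare adjustment estimators only with each other. Bhattacharya et al. (2022) derived efficient influence functions for a class of graphs whose equality constraints are those of a Bayesian network. In a general graph, the conditional distributions are tied together by further constraints, and the efficient influence function is given only implicitly as a projection. To our knowledge, no complete criterion has been available for this case.

Hidden variables also change the answer. Consider the effect of $X$ on $Y$ in the graph
$$X\to L\to M\to Y,\qquad X\to M,\qquad L\leftrightarrow Y. \tag{1}$$
The effect equals $p(y\mid x)$, and the graph implies no conditional independence. Nevertheless, omitting either $L$ or $M$ increases the efficiency bound for some distributions.

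In this paper, we solve the problem for arbitrary graphs and arbitrary identifiable effects, with finite state spaces and positive distributions. Pruning proceeds in two stages. The first finds a set of vertices, the core, whose kernel carries all information about the effect. The second determines which of the remaining variables cancel from the efficient influence function. The proofs never compute this function in full. Instead, we enlarge the state spaces with random signs and use the resulting symmetry.

Section 2 fixes the notation. Sections 3 and 4 present the two stages, and Section 5 derives the smallest set of measurements. Section 6 contains examples and Section 7 concludes. The proofs are in the appendices.

## 2 Notations and Definitions

Let $\mathcal G$ be an acyclic directed mixed graph on $V$, where bidirected edges represent hidden common causes. Each vertex $v$ has a finite state space with at least two elements, and $z_S$ denotes a configuration of $S\subseteq V$. A *function on $S$* depends only on $z_S$. A function *omits* $v$ if it does not depend on $z_v$. We drop the braces of singletons.

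The *family* of $S$ is $\mathrm{fa}(S)=S\cup\mathrm{pa}(S)$. The set $\mathrm{st}(S)$ of *sterile* vertices consists of the members of $S$ with no child in $S$. The word *connected* always refers to bidirected edges. The *districts* of $S$ are the connected components of the induced subgraph $\mathcal G[S]$.

**Definition 1 (Accessible and intrinsic sets).** A vertex is *removable* from $R$ if it is sterile in its district of $R$. A set is *accessible* if it is obtained from $V$ by successively deleting removable vertices. A nonempty connected accessible set is *intrinsic*.

The districts of an accessible set are intrinsic. Every set $S$ has a smallest accessible superset $\langle S\rangle$, obtained by deleting removable vertices outside $S$ for as long as possible (Appendix A).

**Definition 2 (Witnesses and constrained sets).** A *witness* for $K$ is a nonempty connected set $W$ with $\mathrm{st}(W)\subseteq K\subseteq \mathrm{fa}(W)$. Let $\mathcal A(R)$ be the collection of sets that have a witness contained in $R$. For an intrinsic set $D$, a subset of $\mathrm{fa}(D)$ outside $\mathcal A(D)$ is a *constrained set* of $D$. A vertex $v\in\mathrm{st}(D)$ is *saturated* in $D$ if it belongs to no constrained set of $D$.

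The empty set is always constrained. For accessible $R$, replacing $W$ by $\langle W\rangle$ shows that $\mathcal A(R)$ consists of the parametrizable sets of Evans (2018).

**Definition 3 (Nested Markov model).** Let $\mathcal M(\emptyset)=\{1\}$. For a nonempty connected set $D$, let $\mathcal M(D)$ consist of the positive functions $q$ on $\mathrm{fa}(D)$ such that $\sum_{z_b}q\in\mathcal M(D\setminus b)$ for all $b\in\mathrm{st}(D)$. For any other set $R$, let $\mathcal M(R)$ consist of the products $\prod_D q_D$ over the districts $D$ of $R$, with $q_D\in\mathcal M(D)$.

The statistical model is $\mathcal M(V)$. The *score space* $\mathcal T_R$ at $q\in\mathcal M(R)$ consists of the derivatives of $\log q$ along smooth curves in $\mathcal M(R)$. Let $\Lambda_K$ be the space of functions on $K$ that sum to zero over each coordinate in $K$.

Fix disjoint nonempty sets $X$ and $Y$ of treatments and responses. Let $Y^*$ be the set of ancestors of $Y$ in $\mathcal G[V\setminus X]$, including $Y$. We use the following published results.

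- **(N1)** $\mathcal M(R)$ is a smooth manifold, parametrized by a polynomial map on an open set with a rational inverse. If $R'\subseteq R$ are accessible, then $q_R\in\mathcal M(R)$ determines a kernel $q_{R'}\in\mathcal M(R')$ by summing removable vertices out of their district factors. This kernel is rational in $q_R$ and does not depend on the order of removal (Evans and Richardson, 2019; Richardson et al., 2023).
- **(N2)** At the uniform kernel, $\mathcal T_R=\bigoplus_{K\in\mathcal A(R)}\Lambda_K$ (Evans, 2018).
- **(N3)** The positive distributions generated by structural causal models (SCMs) with graph $\mathcal G$ lie in $\mathcal M(V)$ and contain a nonempty open subset of it (Evans, 2018). For them, $q_R=p(z_R\mid \mathrm{do}(z_{V\setminus R}))$ for accessible $R$ (Tian and Pearl, 2002).
- **(N4)** The effect $p(y\mid\mathrm{do}(x))$ is identifiable if and only if all districts $D$ of $Y^*$ are intrinsic. The distribution $p_x$ of $Y^*$ under $\mathrm{do}(x)$ is then $\prod_Dq_D$ evaluated at $z_X=x$ (Shpitser and Pearl, 2006; Richardson et al., 2023).

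By (N1) and (N3), a rational identity holds on all of $\mathcal M(V)$ once it holds near the uniform distribution, or once it holds for all SCMs. We use this repeatedly.

Throughout, the effect is assumed to be identifiable. A *target* is a functional $\psi=\sum_{x,y}f(x,y)\,p(y\mid\mathrm{do}(x))$. Its *efficient influence function* at $p$ is the unique $\varphi\in\mathcal T_V$ with $E[\varphi t]=d\psi(t)$ for all $t\in\mathcal T_V$, where $d\psi(t)$ is the derivative of $\psi$ along the score $t$. If only $O\subseteq V$ is measured, the efficiency bound (van der Vaart, 1998, Chapter 25) is
$$\mathcal B_O=\sup_{t\in\mathcal T_V}\frac{d\psi(t)^2}{E\big[E(t\mid z_O)^2\big]},\qquad\text{with }0/0=0 .$$

**Definition 4 (Efficiency invariance).** Pruning $U\subseteq V\setminus(X\cup Y)$ is *efficiency invariant* if $\mathcal B_{V\setminus U}=\mathcal B_V$ for all state spaces, all $p\in\mathcal M(V)$ and all targets.

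The equality holds exactly when $\varphi$ omits every member of $U$. Indeed, $\mathcal B_V=E[\varphi^2]$. If $\varphi$ omits $U$, the Cauchy–Schwarz inequality gives the same value for $\mathcal B_{V\setminus U}$. If it does not, the choice $t=\varphi$ gives a larger value. From now on, a statement that $\varphi$ or one of its components omits a vertex refers to all state spaces, distributions and targets.

## 3 Pruning to the Core

Vertices outside $Y^*$ can be informative because a constraint ties their distribution to that of the vertices in $Y^*$. The following definition describes how this dependence spreads. The proofs for this section are in Appendix B.

**Definition 5 (Closed set and core).** A set $N$ is *closed* if it contains every intrinsic set $D$ that has a constrained set $K\supseteq\mathrm{st}(D)\setminus N$. The *core* is the smallest closed set containing $Y^*$.

The core exists because $V$ is closed and intersections of closed sets are closed. Taking $K=\emptyset$ shows that closed sets are accessible.

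**Theorem 6 (Pruning to the core).** *Let $N$ be the core. Then $\varphi=\sum_D\varphi_D$, where $D$ runs over the districts of $N$ and $\varphi_D\in\mathcal T_D$. In particular, pruning the vertices outside $X\cup\mathrm{fa}(N)$ is efficiency invariant. Moreover, no $\varphi_D$ omits a sterile vertex of $D$.*

The last claim says that the core cannot be made smaller. Although Definition 5 refers to exponentially many sets, only polynomially many need to be examined.

**Lemma 7.** *A set $N$ is closed if the condition of Definition 5 holds for all districts $D$ of the sets $\langle N\cup Z\rangle$ with $|Z|\le 2$.*

---
**Algorithm 1** FindCore$(\mathcal G,X,Y)$

1. Set $N\leftarrow Y^*$.
2. Search for a set $Z$ with $|Z|\le2$ and a district $D\not\subseteq N$ of $\langle N\cup Z\rangle$ such that $L=\mathrm{st}(D)\setminus N$ is empty or $L\cup a\notin\mathcal A(D)$ for some $a\in\mathrm{fa}(D)$.
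3. If such a district exists, set $N\leftarrow N\cup D$ and go to line 2. Otherwise return $N$.
---

The test on line 2 takes polynomial time: $K\in\mathcal A(D)$ if and only if some district of $\langle K\cap D\rangle$ has $K$ in its family.

## 4 Pruning Within the Core

A vertex of the core can still be redundant, because the terms of $\varphi$ that involve it may cancel. The proofs for this section are in Appendix C.

### 4.1 The Cluster of a Vertex

Fix $u\in V\setminus(X\cup Y)$ and let $N$ be the core. Choose any topological order in which the vertices after $u$ are exactly its proper descendants. Write $N_{\le v}$ and $N_{<v}$ for the initial segments of $N$ in this order.

**Definition 8 (Cluster).** For $v\in N$, let $S_v$ be the district of $v$ in $N_{\le v}$ and let $F_v=\mathrm{fa}(S_v)$. The *cluster* of $u$ is $T=\{v\in N: u\in F_v\}$.

Each $S_v$ is intrinsic, and $v$ is the last vertex of $F_v$. When $u\in T$, let $c$ be the last vertex of $T$, and let $C$ be the union of those districts of $Y^*$ whose family contains $u$. We then write
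$$B=F_u\setminus u,\qquad F=F_c,\qquad A=\mathrm{fa}(C)\setminus T,\qquad H=\mathrm{fa}(C)\setminus X .$$
Finally, $\mathcal G^\sigma$ denotes $\mathcal G$ with a new vertex $\sigma$ that is a parent of every treatment.

### 4.2 A Complete Criterion

**Theorem 9 (Efficiency invariant pruning).** *If $T=\emptyset$, pruning $u$ is efficiency invariant. If $T\neq\emptyset$, it is efficiency invariant if and only if all of the following conditions hold.*

- **(a)** *The effect is identifiable in the latent projection of $\mathcal G$ onto $V\setminus u$.*
- **(b)** *Every $v\in T$ is saturated in $S_v$.*
- **(c)** *For every $v\in T\setminus u$, the last vertex $v'$ of $F_v\setminus v$ belongs to $T$, and $F_v\setminus v\subseteq F_{v'}$.*
- **(d)** *The sets $Y\setminus F$ and $H\setminus F$ are disjoint and m-separated by $H\cap F$ in $\mathcal G[Y^*]$.*
- **(e)** *Either $B\subseteq F$, or $\sigma$ is m-separated from $u\cup(A\setminus F)$ by $A\cap F$ in $\mathcal G^\sigma$.*

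Condition (c) forces $u$ to be the first vertex of $T$, so the sets in (d) and (e) are defined. Condition (b) says that each conditional distribution involving $u$ can vary freely. Condition (c) says that these conditionals are nested, which allows their terms to telescope. Conditions (d) and (e) concern the variables that leave the conditioning set between $u$ and $c$. Given the retained variables, they must not predict the response, and their distribution must not be changed by the intervention.

Nestedness and separation conditions of this kind appear in the criterion of Guo et al. (2023). In their setting the core is $Y^*$ and condition (b) is automatic.

## 5 Obtaining the Smallest Set of Measurements

Two variables that are separately unnecessary for identification need not be jointly unnecessary. This difficulty does not arise for efficiency invariant pruning. The proofs for this section are in Appendix D.

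**Theorem 10 (Identifiability after pruning).** *If pruning $U$ is efficiency invariant, then the effect is identifiable in the latent projection of $\mathcal G$ onto $V\setminus U$.*

**Corollary 11 (Smallest set of measurements).** *Let $U^*$ be the set of vertices outside $X\cup Y$ that satisfy the criterion of Theorem 9. Pruning $U$ is efficiency invariant if and only if $U\subseteq U^*$. The effect is identifiable from $V\setminus U^*$, and $U^*$ can be computed in time polynomial in $|V|$.*

## 6 Demonstrations

Table 1 applies the results to seven graphs with one treatment $X$ and one response $Y$. In this section, capital letters name vertices.

| | Graph | Core | Also needed (failed condition) |
|---|---|---|---|
| 1 | $X\to Y\leftrightarrow W\leftarrow Z$ | $Y,W$ | $W$ (b), $Z$ (b) |
| 2 | Graph 1 and $X\to W$ | $Y$ | none |
| 3 | The graph in equation (1) | $L,M,Y$ | $L$ (b), $M$ (b) |
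| 4 | Graph 3 and $X\to Y$ | $L,M,Y$ | none |
| 5 | $X\to M\to W\to Y,\ M\to Y,\ X\leftrightarrow W$ | $X,M,W,Y$ | $M$ (a), $W$ (e) |
| 6 | Graph 5 and $X\leftrightarrow Y$ | $X,M,W,Y$ | $M$ (a) |
| 7 | $X\to W\to Y,\ X\to Y,\ Z\leftrightarrow W$ | $Z,W,Y$ | $Z$ (b) |

*Table 1: The variables that must be measured in addition to $X$ and $Y$.*

In graph 1, the set $\{X,W\}$ is constrained in the district $\{Y,W\}$, which brings $W$ into the core. As a result, $Z$ is needed although it is independent of $(X,Y)$.

In graph 3, the set $\{X,Y\}$ is constrained in the district $\{L,Y\}$. This is a Verma constraint. Hence $Y$ is not saturated, and it belongs to the clusters of both $L$ and $M$.

In graph 5, the path $\sigma\to X\leftrightarrow W$ is open given $M$. The second mediator is therefore needed, even though the front-door formula does not use it. In graph 7, the mediator $W$ can be pruned while $Z$, which causes nothing, cannot.

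## 7 Conclusion

We have characterized the variables needed for efficient estimation of an identifiable causal effect when the graph contains hidden variables. The criterion allows joint treatments and Verma constraints, and it can be checked in polynomial time.

The bound we study is that of the nested Markov model. By (N3), it agrees with the bound of the hidden variable model at distributions in the interior of the latter. The criterion is uniform over finite state spaces and positive distributions, so further variables may be redundant for one particular distribution or choice of state spaces. We have not treated continuous variables or distributions at which inequality constraints are active.

## Appendix A. Auxiliary Results

**Graphs.** We use three elementary facts.

**(G1)** If $W$ is connected and $\mathrm{st}(W)\subseteq S$, then every accessible superset of $S$ contains $W$. Otherwise the first vertex of $W$ to be deleted would have a child in its own district. Deleting removable vertices outside $S$ for as long as possible, starting from any accessible superset of $S$, leaves districts whose sterile vertices lie in $S$. The result is therefore the smallest accessible superset $\langle S\rangle$.

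**(G2)** If $D$ is intrinsic and a witness $W$ for $K\subseteq\mathrm{fa}(D)$ meets $D$, then $W\subseteq D$. Indeed, $W\cup D$ is connected and its sterile vertices lie in $D$, so (G1) applies.

**(G3)** The union of intersecting witnesses for $K$ and $K'$ is a witness for $K\cup K'$. A witness $W\subseteq D$ for $K$ contains a given $b\in\mathrm{st}(D)$ if and only if $b\in K$. In any topological order, $K$ and its witnesses have the same last vertex.

**Scores.** For accessible $R'\subseteq R$, let $s_{R'}:\mathcal T_R\to\mathcal T_{R'}$ be the differential of $\log q_R\mapsto\log q_{R'}$. The space $\mathcal T_R$ is the direct sum of the spaces $\mathcal T_D$ over the districts of $R$. For intrinsic $D$ and $b\in\mathrm{st}(D)$,
$$s_{D\setminus b}(t)=E_bt:=\sum_{z_b}\frac{q_D}{q_{D\setminus b}}\,t .$$
At the uniform distribution, $E_b$ deletes exactly the components $\Lambda_K$ with $b\in K$. By (G3), different districts have disjoint collections $\mathcal A(D)$. It follows that
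$$\text{at the uniform distribution, } s_R \text{ is the orthogonal projection onto } \textstyle\bigoplus_{K\in\mathcal A(R)}\Lambda_K. \tag{2}$$
In particular, $s_R:\mathcal T_V\to\mathcal T_R$ is onto near the uniform distribution.

**Refinements.** The *$K$-refinement* adds a sign $\chi_v\in\{\pm1\}$ to the state of every $v\in K$. A distribution or kernel $q$ lifts to $\bar q$ by making the signs independent and uniform. A target lifts by replacing $f$ with $2^{-|K\cap X|}f$. A function is *odd* if it has the form $\chi_Km$, where $\chi_K=\prod_{v\in K}\chi_v$ and $m$ does not depend on the signs. The refined model is the model of the same graph on larger state spaces.

**Lemma 12 (Symmetry).** *For accessible $R$, the function $s_R(\varphi)$ is the same at $\bar p$ as at $p$. If $s_R(\varphi)$ omits a vertex of $K$, then its derivative at $\bar p$ along any odd score is zero.*

*Proof.* Sign flips preserve the refined model and the lifted target, and the points fixed by all flips are the lifts. By uniqueness, $\varphi$ at $\bar p$ is invariant under the flips, so it is tangent to the manifold of lifts. On that manifold the target is the original one. This gives the first claim. By equivariance, the derivative of $s_R(\varphi)$ along an odd score is odd. An odd function that omits a vertex of $K$ is zero. ∎

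**Lemma 13 (Replacing a conditional).** *Let $D$ be intrinsic, $v\in\mathrm{st}(D)$ and $k\in\mathcal M(D\setminus v)$. Let $\pi$ be a positive conditional distribution of $z_v$ given $z_{\mathrm{fa}(D)\setminus v}$.*

*(i) If $v$ is saturated in $D$, then $k\pi\in\mathcal M(D)$.*

*(ii) Suppose that $k\pi\in\mathcal M(D)$, that $u\in\mathrm{fa}(D)\setminus v$, and that no constrained set of $D$ contains both $u$ and $v$. If $\mu$ is a function on $\mathrm{fa}(D)$ with $\sum_{z_v}\mu=0$, then $\bar k(\pi+\chi_u\mu)$ belongs to the $u$-refinement of $\mathcal M(D)$ whenever it is positive.*

*Proof.* We verify Definition 3 by induction on $|D|$. Summing out $v$ gives $k$ or its lift. In (ii), if $u\in\mathrm{st}(D)$, summing out $u$ removes the perturbation.

Let $b$ be any other sterile vertex. By hypothesis, $\mathrm{fa}(D)\setminus b$ has a witness in $D$, and by (G3) this witness contains $v$ but not $b$. Hence the district $D'$ of $v$ in $D\setminus b$ has family $\mathrm{fa}(D)\setminus b$. For the same reason, $D'$ inherits the hypothesis on constrained sets.

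Summing out $b$ replaces $k$ by $\sum_{z_b}k$ and averages the conditional with weights $k/\sum_{z_b}k$. The new first factor is a member of $\mathcal M(D'\setminus v)$ times kernels of the other districts of $D\setminus b$. The averaged conditional has the same form as before. The induction hypothesis for $D'$ completes the proof. ∎

**Lemma 14 (Propagation).** *Let $K$ be a nonempty maximal constrained set of an intrinsic set $D$, and let $b\in\mathrm{st}(D)\setminus K$. Consider the $K$-refinement at $\bar p$, for any state spaces, any target and any $p$ near the uniform distribution. Suppose that every odd $t\in\mathcal T_D$ equals $s_D(\eta)$ for some $\eta\in\mathcal T_V$ along which $s_D(\varphi)$ has derivative zero. Then $s_D(\varphi)$ omits $b$.*

*Proof.* Define
$$\mathcal L=\{m\text{ on }\mathrm{fa}(D):\chi_Km\in\mathcal T_D\},\qquad \mathcal L'=\{m\text{ on }\mathrm{fa}(D)\setminus b:\chi_Km\in\mathcal T_{D\setminus b}\}.$$
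Their dimensions are locally constant in $p$, because taking the odd part is a continuous family of projections.

Consider first the uniform distribution. If $m\in\Lambda_J$, then $\chi_Km$ lies in the refined space $\Lambda_{J\cup K}$. By maximality of $K$, we have $J\cup K\in\mathcal A(D)$ exactly when $J\not\subseteq K$. When $b\notin J$, the same holds for $\mathcal A(D\setminus b)$ by (G3). By (N2), each of $\mathcal L$ and $\mathcal L'$ is thus the orthogonal complement of the functions on $K$ in its ambient space.

Consequently, near the uniform distribution, the two spaces have equal codimension and $\mathcal L'$ contains no indicator of a single configuration. The map $E_b$ is onto the functions on $\mathrm{fa}(D)\setminus b$ and sends $\mathcal L$ into $\mathcal L'$. Therefore $\mathcal L=E_b^{-1}(\mathcal L')$, and $\mathcal L$ contains every $m$ with $E_bm=0$.

Take such an $m$, and choose $\eta$ for $t=\chi_Km$. Along $\eta$, the kernel $q_{D\setminus b}$ has derivative zero. Hence so does the orthogonal projector onto $\mathcal T_{D\setminus b}$, and the derivative of $s_{D\setminus b}(\varphi)=E_bs_D(\varphi)$ lies in $\mathcal T_{D\setminus b}$. Only the weights in $E_b$ move, so this derivative is $\chi_KE_b[m\,s_D(\varphi)]$. Thus $E_b[m\,s_D(\varphi)]\in\mathcal L'$.

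Now let $m$ equal $s_D(\varphi)-E_bs_D(\varphi)$ at one configuration of $\mathrm{fa}(D)\setminus b$, and zero at all others. Then $E_b[m\,s_D(\varphi)]$ is the indicator of that configuration times the conditional variance of $s_D(\varphi)$. The variance must vanish. This proves the claim near the uniform distribution, and hence everywhere. ∎

## Appendix B. Proofs for Section 3

**Proof of Lemma 7.** For $v\notin N$, let $D(v)$ be the district of $v$ in $\langle N\cup v\rangle$. Its sterile vertices lie in $N\cup v$. By hypothesis, $v$ is therefore sterile and saturated in $D(v)$. If $w\in D(v)\setminus (N\cup v)$, then $D(w)\subseteq D(v)\setminus v$, because $\langle N\cup v\rangle\setminus v$ is accessible.

Let $D\not\subseteq N$ be intrinsic and let $\mathrm{st}(D)\setminus N\subseteq K\subseteq\mathrm{fa}(D)$. We construct a witness for $K$ in $D$. Let $M$ consist of the vertices $v\in D\setminus N$ that lie in no $D(v')$ with $v'\in D\setminus (N\cup v)$. The sets $D(v)$, $v\in M$, cover $D\setminus N$. They also cover $D\cap N$, since each vertex of $D\cap N$ is joined to $D\setminus N$ by a bidirected path through $N$.

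Say that distinct $v,v'\in M$ *touch* if $D(v)\cup D(v')$ is connected. Since $D$ is connected, this relation links all of $M$. Touching vertices lie in one district $D'$ of $\langle N\cup\{v,v'\}\rangle$. Both are sterile in $D'$: if $v$ were not, (G1) would give $v\in D(v')$. By hypothesis, $\{v,v'\}$ has a witness in $D'$, and it contains both vertices.

Let $W$ be the union of $M$ and the following sets.

1. The witnesses just found for touching pairs.
2. For each $a\in K$, a witness for $\{a,v'\}$ in $D(v')$, where $v'\in M$ is chosen with $a\in\mathrm{fa}(D(v'))$.
3. For each $v\in M\setminus K$, a witness for $\{v,v'\}$ in $D(v')$, where $v'\in M$ is chosen so that $D(v')$ contains a child of $v$.

The third choice is possible because $v\notin\mathrm{st}(D)$. Here $v'\ne v$, so $v\notin D(v')$ and the witness contains a child of $v$. Each witness in items 2 and 3 contains $v'$. Hence $W$ is connected and $\mathrm{st}(W)\subseteq K\subseteq\mathrm{fa}(W)$. By (G2), $W\subseteq D$. ∎

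The next lemma shows that the kernel of a closed set behaves like a cut in the sense of Barndorff-Nielsen (1978).

**Lemma 15.** *Let $N$ be closed.*

*(i) If $D$ is a district of an accessible set $R\supseteq N$, then $\mathcal T_{D\cap N}\subseteq\mathcal T_D$. Hence $\mathcal T_N\subseteq\mathcal T_V$, and $s_R(t)=t$ for all $t\in\mathcal T_N$.*

*(ii) The orthogonal complement of $\mathcal T_N$ in $\mathcal T_V$ is $\ker s_N$.*

*(iii) If $q(\varepsilon)$ is a smooth curve in $\mathcal M(N)$ with $q(0)=q_N$, then for small $\varepsilon$ the function $p\,q(\varepsilon)/q_N$ belongs to $\mathcal M(V)$ and its kernel for $N$ is $q(\varepsilon)$.*

*Proof.* (i) We use induction on $|D|$. Assume $D\not\subseteq N$ and put $L=\mathrm{st}(D)\setminus N$. Clearly
$$\mathcal T_D\subseteq\{t\text{ on }\mathrm{fa}(D): E_bt\in\mathcal T_{D\setminus b}\text{ for all }b\in L\}.$$
Since $N$ is closed, every constrained set of $D$ misses some $b\in L$. By (N2), equality therefore holds at the uniform distribution. The left side has constant dimension and the dimension of the right side is upper semicontinuous, so equality holds nearby.

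If $t\in\mathcal T_{D\cap N}$ and $b\in L$, then $t$ omits $b$, and $E_bt=t\in\mathcal T_{D\setminus b}$ by induction. This proves the inclusion near the uniform distribution, and hence everywhere. The identity $E_bt=t$ also gives $s_R(t)=t$.

(ii) By (i), $\mathcal T_V=\mathcal T_N\oplus\ker s_N$ and $p\mapsto q_N$ is a submersion. A function $t\in\mathcal T_N$ is a score, and so has mean zero, at every distribution with the given $q_N$. Differentiating along $\eta\in\ker s_N$ gives $E[t\eta]=0$.

(iii) Extend the score of the curve to a smooth time-dependent field $t_\varepsilon(q)\in\mathcal T_N$. By (i), $t_\varepsilon(q_N(p))$ is a field of scores on $\mathcal M(V)$ that projects onto it. Along the integral curve, $\log p$ and $\log q_N$ have the same derivative. ∎

**Proof of Theorem 6.** Call $b$ *idle* in an accessible set $R$ if $b$ is sterile in its district $D$ of $R$ and $s_D(\varphi)$ omits $b$. Deleting an idle vertex does not change the score:
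$$s_D(\varphi)=s_{D\setminus b}(\varphi)=\sum_{D'}s_{D'}(\varphi),$$
where $D'$ runs over the districts of $D\setminus b$. Any other idle vertex of $D$ lies in the family of only one $D'$, so it remains idle. Thus all maximal sequences of idle deletions from $V$ end at the same set $N'$. We have $\varphi=s_{N'}(\varphi)$, and $N'$ has no idle vertex. It remains to prove that $N'$ is the core.

*The set $N'$ is closed.* Let $R$ be obtained by idle deletions and let $D$ be a district of $R$. Then $s_D(\varphi)=s_{D\cap N'}(\varphi)$, so the idle vertices of $D$ are exactly those in $L=\mathrm{st}(D)\setminus N'$. In particular, every accessible superset of $N'$ is obtained by idle deletions. If $D\not\subseteq N'$, then $L\neq\emptyset$.

Suppose that such a $D$ has a constrained set $K\supseteq L$, and take $K$ maximal. As $D$ is not a witness for $K$, there is some $b\in\mathrm{st}(D)\setminus K$. The function $s_D(\varphi)$ omits the vertices of $L\subseteq K$. By (2), every odd $t\in\mathcal T_D$ is the image of an odd score near the uniform distribution. Lemmas 12 and 14 show that $b$ is idle. Then $b\in L\subseteq K$, a contradiction. By Lemma 7, $N'$ is closed.

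*The set $N'$ contains $Y^*$.* Suppose that $w\in Y^*\setminus N'$. Take a binary SCM in which the value of $w$ is copied with noise along a directed path to $Y$ in $\mathcal G[Y^*]$, and all other variables are independent. Varying the distribution of $w$ changes the effect to first order but leaves $q_{N'}$ fixed. This contradicts Lemma 15(ii), because $\varphi\in\mathcal T_{N'}$.

*The set $N'$ is contained in the core $N$.* By (N1) and (N4), $\psi$ is a function of $q_N$. Lemma 15(ii) gives $\varphi\in\mathcal T_N$. By Lemma 15(i), $s_D(\varphi)\in\mathcal T_{D\cap N}$ for every district $D$ of every accessible superset of $N$. Each deletion in a sequence leading from $V$ to $N$ is therefore idle, and $N'\subseteq N$. ∎

## Appendix C. Proofs for Section 4

For $v\in N$, let $\pi_v=q_{S_v}/q_{S_v\setminus v}$. This is a conditional distribution of $z_v$ given $z_{F_v\setminus v}$. The kernels $q_{N_{\le v}}$ and $q_{S_v}$ are the products of the $\pi_w$ over their vertices.

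Let $\varphi_v$ be the derivative of $\log\pi_v$ along $\varphi$, which is a function on $F_v$. Write $\varphi_{\le v}$ and $\varphi_{<v}$ for the partial sums. By Theorem 6, $\varphi=\sum_{v\in N}\varphi_v$. Hence $\varphi_{\le v}$ is obtained from $\varphi$ by averaging out the later vertices $w\in N$ with weights $\pi_w$.

We need the following observation.

> **(†)** Let $v\in T$, and suppose that every later $w\in T$ is saturated in $S_w$. If $q(\varepsilon)$ is a smooth curve in $\mathcal M(S_v)$ through $q_{S_v}$, then $p\,q(\varepsilon)/q_{S_v}\in\mathcal M(V)$ for small $\varepsilon$, and all $\pi_w$ with $w\notin S_v$ stay fixed.

To see this, append the later factors $\pi_w$ one at a time. For $w\in T$, Lemma 13(i) keeps the product in $\mathcal M(N_{\le w})$. For $w\notin T$, the set $S_w$ is disjoint from $S_v$, since otherwise $F_w\supseteq F_v\ni u$. Its kernel is thus unchanged. Finally apply Lemma 15(iii).

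**Lemma 16.** *If $\varphi$ omits $u$, then conditions (b) and (c) hold.*

*Proof.* Call an intrinsic set $D$ *active* if $s_D(\varphi)$ omits no sterile vertex of $D$. We treat the vertices $v\in T$ from last to first. For each, we prove (b) and (c), and we prove that every district of $S_v\setminus v$ with $u$ in its family is active.

The set $S=S_v$ is either a district of $N$ or a district of $S_w\setminus w$ for a later $w\in T$. By Theorem 6 or by induction, it is active. By induction, (†) applies to $v$.

*Step 1: no constrained set of $S$ contains both $u$ and $v$.* Suppose that $K$ is such a set, chosen maximal, and let $b\in\mathrm{st}(S)\setminus K$. In the $K$-refinement, (†) turns any odd $t\in\mathcal T_S$ into an odd score along which the conditionals after $v$ are fixed.

By Lemma 12, $\varphi$ has derivative zero along this score, and hence so does $\varphi_{\le v}$. For the districts $D\ne S$ of $N_{\le v}$, the functions $s_D(\varphi)$ omit $v$, so they also have derivative zero. Thus $s_S(\varphi)$ has derivative zero. By Lemma 14 it omits $b$, contradicting activity.

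If $v=u$, this proves (b), and the other claims are vacuous. Assume from now on that $v\neq u$.

*Step 2: a perturbation that leaves $\varphi$ unchanged.* By activity, there are state spaces and a target for which $\varphi_v$ is not identically zero. Choose a configuration $z^0$ of $F_v\setminus v$ and a function $\nu(z_v)$ with zero sum such that
$$d=\sum_{z_v}\nu(z_v)\,\varphi_v(z_v,z^0)$$
is a nonzero rational function of $p$. By Lemma 12, such a choice remains possible after refining $u$.

The maximal rank of the marginalization map $p\mapsto p(z_{V\setminus u})$ does not decrease when $u$ is refined, and it is bounded. We may therefore assume that one more $u$-refinement does not increase it. Let $p$ belong to the dense set on which the rank is maximal and $d\ne0$.

Pass to the $u$-refinement. Write $\chi=\chi_u$ and let $\delta$ be the indicator of $z^0$. By Step 1, Lemma 13(ii) and (†), replacing $\pi_v$ by $\pi_v+\varepsilon\chi\delta\nu$ in $\bar p$ gives a curve $p_\varepsilon$ in the refined model. Its marginal on $V\setminus u$ is constant.

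Marginalization has constant rank near $\bar p$, so locally it is a submersion onto a manifold. Since $\varphi$ omits $u$, the target is locally a function on that manifold, and $\varphi$ is its efficient influence function there. Thus $\varphi$ is locally determined by the marginal, and it is the same at every $p_\varepsilon$. So is $\varphi_{\le v}$. Averaging out $v$ gives
$$\varphi_{<v}(\varepsilon)=\varphi_{<v}(0)+\varepsilon d\,\chi\delta,\qquad \varphi_v(\varepsilon)=\varphi_v(0)-\varepsilon d\,\chi\delta. \tag{3}$$

*Step 3: condition (c) and activity.* The kernel of $N_{<v}$ is fixed along the curve, so (3) gives $\chi\delta\in\mathcal T_{N_{<v}}$. By density, this also holds at the uniform distribution. The function $\chi\delta$ has a nonzero component in $\Lambda_J$ whenever $u\in J\subseteq F_v\setminus v$. By (N2), $F_v\setminus v$ has a witness in $N$. By (G3), this witness has last vertex $v'$ and so lies in $S_{v'}$. Hence $F_v\setminus v\subseteq F_{v'}$ and $v'\in T$.

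Let $D$ be a district of $S\setminus v$ with $u\in\mathrm{fa}(D)$. Along the curve, $s_D(\varphi)$ changes by $\varepsilon d\,s_D(\chi\delta)$. Near the uniform distribution, (2) shows that this function has a nonzero component in $\Lambda_{\mathrm{fa}(D)}$. Therefore $D$ is active.

*Step 4: $v$ is saturated.* Suppose that a constrained set $K$ of $S$ contains $v$. Put $D_0=S$. As long as $K\subseteq\mathrm{fa}(D_j)$, choose $b_j\in\mathrm{st}(D_j)\setminus K$ and let $D_{j+1}$ be the district of $v$ in $D_j\setminus b_j$. Such a $b_j$ exists because $D_j$ is not a witness for $K$. The process stops at some $D_n$ with a vertex $a\in K\setminus\mathrm{fa}(D_n)$.

The vertex $u$ is one of the $b_j$, say $u=b_i$. Otherwise (G3) would force any witness for $K\cup u$ in $S$ to lie in $D_n$, which is impossible. Then $K\cup u$ would be constrained, contradicting Step 1.

Define
$$\rho=\prod_{j<n}\frac{q_{D_j\setminus v}}{q_{D_j\setminus\{v,b_j\}}},$$
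which is a function of $q_{N_{<v}}$. Successive marginalization shows that $\sum_{z_{b_0},\dots,z_{b_{n-1}}}\rho\,\pi_v=q_{D_n}/q_{D_n\setminus v}$ throughout the model. This sum omits $a$, and so does its derivative along any score.

For $t\in\mathcal T_{N_{<v}}$, let $\ell(t)$ be the derivative of $\log\rho$ along $t$. Differentiating the sum along $\varphi$ at $p_\varepsilon$ gives
$$\sum_{z_{b_0},\dots,z_{b_{n-1}}}\rho\,(\pi_v+\varepsilon\chi\delta\nu)\big\{\ell(\varphi_{<v}(\varepsilon))+\varphi_v(\varepsilon)\big\},$$
where the summation includes the sign of $u$. By (3), the coefficient of $\varepsilon^2$ is
$$d\,\nu\sum\rho\,\chi\delta\,\{\ell(\chi\delta)-\chi\delta\}.$$
It omits $a$ and vanishes unless $z_a=z^0_a$, so it is zero. Since $\rho$ is positive and does not depend on the sign, we obtain
$$\big(\chi\delta,\ \ell(\chi\delta)\big)=\big(\chi\delta,\ \chi\delta\big) \tag{4}$$
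in the Euclidean inner product. By density, (4) holds at the uniform distribution.

There, by (2), $\ell$ is the orthogonal projection onto the sum of those $\Lambda_J$ for which $b_j\in J\in\mathcal A(D_j\setminus v)$ for some $j$. Equation (4) says that $\chi\delta$ lies in its range. Hence every $J$ with $u\in J\subseteq F_v\setminus v$ has this form.

Take a directed path from $u$ to $v$. Its second vertex is outside $D_i$, because $u$ is sterile in $D_i$. Let $w$ be its last vertex outside $D_i$. Then $w\in\mathrm{fa}(D_i)\setminus v\subseteq F_v\setminus v$. Consider $J=\{u,w\}$.

- For $j<i$, we have $b_j\notin\mathrm{fa}(D_i)$, so $b_j\notin J$.
- For $j=i$, a witness for $J$ would contain its last vertex $w$, which is outside $D_i$.
- For $j>i$, we have $u\notin\mathrm{fa}(D_j)$.

So $J$ does not have the required form, a contradiction. ∎

Condition (c) implies, by induction on $v\in T$, that
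$$w\in F_v\text{ and }w\ge u\quad\Longrightarrow\quad w\in T\text{ and }\{a\in F_v:a\le w\}\subseteq F_w. \tag{5}$$
In particular, $F_v\subseteq T\cup B$, and every directed path from $u$ to a vertex of $T$ lies in $T$. Put $\kappa=\prod_{v\in T}\pi_v$.

**Lemma 17.** *Suppose that $T\neq\emptyset$ and that (a)–(c) hold. Then:*

*(i) $T\subseteq C$ and $A\subseteq B$.*

*(ii) If $B\not\subseteq F$, then $B\cap F=A\cap F$.*

*(iii) There is a positive conditional distribution $r(z_{B\setminus A}\mid z_A)$ such that*
$$p_x(z_T\mid z_A)=\sum_{z_{B\setminus A}}r\,\kappa .$$
*Up to a uniform factor, $r$ is a product of ratios of kernels of accessible subsets of $N_{<u}$, and these subsets depend only on the graph.*

*Proof.* Call $W$ *centered* if it contains $u$ and a child of $u$, and every district of $W$ has $u$ in its family. If $C\neq\emptyset$, then $u\in Y^*\setminus Y$, so $C$ is centered. We first prove the following.

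> **(‡)** If $W$ is centered, and $\mathrm{st}(W)$ is either a single vertex of $Y^*$ or a subset of $C$, then $W\subseteq C$.

Let $\mathcal G'$ be the latent projection onto $V\setminus u$. Every district of $W\setminus u$ in $\mathcal G$ contains a child or a bidirected neighbor of $u$. In $\mathcal G'$, a child of $u$ has a bidirected edge to every other such vertex. So $W\setminus u$ is connected in $\mathcal G'$, and its sterile vertices there lie in $\mathrm{st}(W)$. Likewise, $C\setminus u$ is connected in $\mathcal G'$.

In both cases of (‡), the set $\mathrm{st}(W)$ therefore lies in one district of $Y^*\setminus u$ in $\mathcal G'$. That district is intrinsic by (a), so it contains $W\setminus u$ by (G1). Hence $W\subseteq Y^*$. As $W$ is centered, $W\subseteq C$.

(i) Let $v\in (T\cap Y^*)\setminus u$ and take any directed path from $u$ to $v$. For each $w\neq u$ on the path, (b) gives a witness for $\{u,w\}$ that contains $w$. The union of these witnesses and $u$ is centered, and its only sterile vertex is $v$. By (‡), the path lies in $C$. To prove $T\subseteq C$, it thus suffices to prove $T\subseteq Y^*$.

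Suppose that $w$ is the last vertex of $T\setminus Y^*$. By the previous paragraph, $w$ is not an ancestor of any later vertex of $T$. Let $D$ be the district of $w$ in $N$, so that $D=S_v$ for some $v\in T$. By (5), $w$ is sterile in $D$.

We claim that $w$ is saturated in $D$. Let $a\in\mathrm{fa}(D)$. If $a\le w$, then $a\in F_w$, and (b) gives a witness for $\{a,w\}$ that contains $w$. If $a>w$, then $a\in T$ and $w\in F_a$, and (b) again gives a witness. It contains $w$, since $w$ is not an ancestor of $a$. All these witnesses lie in $D$, and (G3) proves the claim.

It follows that $N\setminus w$ is closed. Indeed, let an intrinsic set $D'$ have a constrained set $K\supseteq\mathrm{st}(D')\setminus(N\setminus w)$. Then $D'\subseteq N$. If $w\in D'$, then $D'\subseteq D$ and $w\in K$. So $K$ has a witness containing $w$, which lies in $D'$ by (G2), a contradiction. Hence $D'\subseteq N\setminus w$.

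As $Y^*\subseteq N\setminus w$, this contradicts the minimality of the core. Thus $T\subseteq C$.

Let $R_0$ be the union of the districts of $N$ with $u$ in their family. Each of them is $S_v$ for some $v\in T$. Hence $C\subseteq R_0$ and $\mathrm{fa}(R_0)\subseteq T\cup B$, which gives $A\subseteq B$.

(ii) Suppose that $e\in (B\cap F)\setminus A$. For $v\in\{u,c\}$, take a witness for $\{e,v\}$ in $S_v$. If it did not contain $e$, its only sterile vertex would be $v$. It would then lie in $C$ by (N4) and (G1), giving $e\in A$. So both $S_u$ and $S_c$ contain $e$. Therefore $S_u\subseteq S_c$ and $B\subseteq F$.

(iii) For accessible $R$ with $C\subseteq R\subseteq R_0$, the set $T$ is a final segment of $R$. Put $\kappa_R=q_R/q_{R\setminus T}$. Then $\kappa_{R_0}=\kappa$. By the district factorization of $p_x$, the function $\kappa_C$ is the product over $v\in T$ of the conditionals of $v$ given the earlier vertices of $Y^*$. These conditionals are functions on $T\cup A$, and $A$ precedes $T$. Hence $\kappa_C=p_x(z_T\mid z_A)$.

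Start from the centered set $R=R_0$. If $R\ne C$, then (‡) gives $b\in\mathrm{st}(R)\setminus C$. This vertex lies in $B\setminus A$, and
$$\kappa_{R\setminus b}=\sum_{z_b}\frac{q_{R\setminus T}}{q_{R\setminus(T\cup b)}}\,\kappa_R .$$
Next discard the districts of $R\setminus b$ whose family misses $u$. They are disjoint from $C$, so their kernels cancel in $\kappa_{R\setminus b}$. The remaining set is centered, and we repeat until $R=C$.

The product of the weights is a conditional distribution of the summed vertices given the rest of $B$. Since $\kappa_C$ omits all of $B\setminus A$, any vertex of $B\setminus A$ that was not summed can be averaged uniformly. This defines $r$. ∎

**Proof of Theorem 9.** If $T=\emptyset$, then $u\notin\mathrm{fa}(N)$ and Theorem 6 applies. Let $T\neq\emptyset$. Conditions (a)–(c) are necessary by Lemma 16 and Theorem 10, whose proof does not use Theorem 9. We assume them and show that $\varphi$ omits $u$ if and only if (d) and (e) hold. The terms $\varphi_w$ with $w\notin T$ omit $u$, so only $\Phi=\sum_{v\in T}\varphi_v$ matters.

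*Step 1: $\Phi$ is a projection of an explicit function.* By Lemma 13(i) and (†), the conditionals $\pi_v$, $v\in T$, can be varied freely in a neighborhood while $p/\kappa$ stays fixed. Put $\omega=p(z_T,z_B)/\kappa$. Then $\sum\omega\kappa'=1$ for every product $\kappa'$ of nearby conditionals. This is a polynomial identity, so it also holds for deterministic conditionals.

Every $F_v$ with $v\in T$ contains $u$. Deterministic conditionals can therefore produce a configuration $z_T'$ at one value of $z_B$ and $z_T$ at all others, provided that $z_u'\ne z_u$. Comparing this with producing $z_T$ everywhere gives $\omega(z_T',z_B)=\omega(z_T,z_B)$. Hence $\omega$ omits $T$. We conclude that $\kappa=p(z_T\mid z_B)$, and that $p(z_B)=\omega$ does not change when $\kappa$ is varied.

Differentiating $\kappa=p(z_T\mid z_B)$ along $\varphi$ gives $\Phi=E[\varphi\mid z_T,z_B]-E[\varphi\mid z_B]$. Let $\mathcal S\subseteq\mathcal T_V$ be the space of sums $\sum_{v\in T}t_v$, where $t_v$ is a function on $F_v$ with $\sum_{z_v}\pi_vt_v=0$. Then $\Phi\in\mathcal S$, and $E[\Phi t]=d\psi(t)$ for all $t\in\mathcal S$.

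By linearity we may take $\psi=p_x(y)$. Regard $z_X$ as constant under $p_x$, and define
$$p^*(z_B)=r(z_{B\setminus A}\mid z_A)\,p_x(z_A),\qquad h=\frac{p^*(z_B)}{p(z_B)}\;p_x(y\mid z_H).$$
By Lemma 17, $\psi=\sum_{z_T,z_B}p(z_B)\,\kappa\,h$.

The product $p_x(z_A)\,p_x(y\mid z_H)$ is obtained by summing the factors in (N4) other than $\kappa_C$. These are $q_{C\setminus T}$ and the kernels of the districts of $Y^*$ outside $C$, and they all omit $u$. They are also unchanged when $\kappa$ is varied. This is clear for $C\setminus T\subseteq N_{<u}$. A district outside $C$ has a last vertex $w\notin T$, and it lies in $S_w$, which is disjoint from $T$.

Hence $h$ omits $u$, and $d\psi(t)=E[ht]$ for $t\in\mathcal S$. So $\Phi$ is the orthogonal projection of $h$ onto $\mathcal S$.

*Step 2: $\Phi$ omits $u$ if and only if $h$ is always a function on $F$.* Let $h$ be a function on $F$. Averaging out $c$ with weight $\pi_c$ changes $h$ by a member of $\mathcal S$. By (c), the result is a function on $F_{c'}$. Continuing down to $u$ shows that $h-E[h\mid z_B]\in\mathcal S$. Thus $\Phi=h-E[h\mid z_B]$, which omits $u$.

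Conversely, suppose that $\Phi$ omits $u$. Then $g=h-E[h\mid z_B]-\Phi$ omits $u$, has mean zero given $z_B$, and is orthogonal to $\mathcal S$. Refining $u$ does not change $h$, so we may assume that $z_u$ can encode any configuration of $T\setminus u$.

If every $v\in T\setminus u$ is a slightly noisy copy of its encoded value, then varying $\pi_u$ alone moves $\sum_{z_u}\kappa$ in all directions. The map from the conditionals to $\sum_{z_u}\kappa$ is polynomial, so it is a submersion on a dense set. There, the functions $E[t\mid z_{T\setminus u},z_B]$ with $t\in\mathcal S$ include $g$. Hence $g=0$ on a dense set, and so everywhere.

It follows that $h$ is always a sum of functions on the sets $F_v$, $v\in T$. Let $a\in(T\cup B)\setminus F$. None of these sets contains both $a$ and $c$, so all mixed differences of $h$ in $z_a$ and $z_c$ vanish.

The set $S_c$ is a district of $N$. By Theorem 6 and $g=0$, there is a model whose function $h_1$ depends on $z_c$. Let $h_2$ come from any model. Combine the two models independently, so that each vertex carries a pair of states. All kernels multiply, and the function of the combined model is $h_1h_2$. Change the first component of $z_c$ and the second component of $z_a$. The mixed difference is a difference of $h_1$ in $z_c$ times a difference of $h_2$ in $z_a$. It vanishes, so $h_2$ omits $a$.

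*Step 3: graphical form.* Summing $h$ over $y$ gives $p^*(z_B)/p(z_B)$. Hence $h$ is a function on $F$ for all $y$ if and only if both of its factors are.

The second factor is a function on $H\cap F$ for all SCMs exactly when (d) holds. This follows from the soundness of m-separation (Richardson, 2003) and the existence of positive faithful distributions on finite state spaces (Meek, 1995), applied to $\mathcal G[Y^*]$.

If $B\subseteq F$, the first factor is a function on $F$. Otherwise put $M=A\cap F$ and $Z=u\cup(A\setminus F)$. By Lemma 17(ii), the first factor is a function on $F$ if and only if $p^*$ and $p$ give the same conditional distribution of $z_{B\setminus M}$ given $z_M$, for all $z_M$ consistent with $x$. Multiplying by $\pi_u$ and summing over $z_{B\setminus A}$ gives
$$p_x(z_Z\mid z_M)=p(z_Z\mid z_M). \tag{6}$$
Conversely, $\pi_u$ can be varied freely without changing $p^*(z_B)$ or $p(z_B)$. So (6) for all $p$ implies the equality of the two conditional distributions.

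If $\sigma$ is m-separated from $Z$ by $M$, then (6) holds: let $\sigma$ choose between observation and intervention. Conversely, suppose that (6) always holds, and take a positive faithful SCM for $\mathcal G^\sigma$ with binary $\sigma$. The two values of $\sigma$ give SCMs for $\mathcal G$ that differ only in the mechanisms of $X$. They have the same $p_x$ for every $x$, so by (6) they have the same $p(z_Z\mid z_M)$. Faithfulness gives the m-separation in (e). ∎

## Appendix D. Proofs for Section 5

**Proof of Theorem 10.** We adapt the parity construction of Shpitser and Pearl (2006). To keep the distribution positive, we pass values through $U$ as noisy copies. Tabell et al. (2026) use such copies to carry counterexamples from a reduced graph back to the original one.

Suppose that the effect is not identifiable in the latent projection $\mathcal G'$. By (N4), some district $D$ of $Y^*\setminus U$ in $\mathcal G'$ has $D'=\langle D\rangle\neq D$, where the closure is taken in $\mathcal G'$. The set $D'$ is connected, and its sterile vertices lie in $K=\mathrm{st}(D)$. It contains a treatment, since otherwise it would lie in $Y^*\setminus U$ and equal $D$.

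Give each vertex $w$ a sign $\xi_w$. For each $W\in\{D,D'\}$, choose a bidirected spanning tree of $W$, with a separate hidden uniform sign on every edge. For each vertex of $W\setminus K$, choose one child in $W$. For $w\in W$, let $\tau_w^W$ be the product of $\xi_w$, the signs of the vertices that chose $w$, and the signs of the tree edges at $w$. Then $\prod_{w\in W}\tau^W_w=\prod_{w\in K}\xi_w$, which we denote by $\xi_K$.

Generate $\xi_w$ with probability
$$\tfrac12\big(1+\alpha_w\tau_w^{D'}+\beta_w\tau_w^{D}\big).$$
The coefficients $\alpha_w$ are small and nonzero on $D'$, the coefficients $\beta_w$ are small and nonzero on $D$, and all other terms are absent.

To realize this model in $\mathcal G$, represent each chosen edge of $\mathcal G'$ by a path whose interior lies in $U$. Transmit the required sign along the path through fresh coordinates, flipping each copy independently with probability $1/3$. For a bidirected edge, the sign originates at the source of the path, which is a vertex of $U$ or a hidden variable. Averaging over the flips multiplies each coefficient by a nonzero constant.

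Now expand the product of the mechanisms and average over the tree signs. A term survives only if, for each of the two trees, it uses all of the vertices or none. No term uses both trees, because they share a vertex. The distribution of the signs of $V\setminus U$ is therefore proportional to
$$1+(\alpha+\beta)\,\xi_K,$$
where $\alpha$ and $\beta$ are nonzero multiples of $\prod_{D'}\alpha_w$ and $\prod_D\beta_w$. Under $\mathrm{do}(x)$, one of the mechanisms in $D'$ is missing, so the mean of $\xi_K$ is $\beta$.

Finally, transmit each sign in $K$ to $Y$ along a directed path in $\mathcal G[Y^*]$, again through fresh noisy coordinates. The joint distribution is positive. Vary $\alpha$ and $\beta$ with $\alpha+\beta$ fixed. The distribution of $V\setminus U$ stays constant. The interventional mean of the product of the copies received in $Y$ is a nonzero multiple of $\beta$, so it changes.

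The score $t$ of this curve satisfies $E[t\mid z_{V\setminus U}]=0$, while $E[\varphi t]=d\psi(t)\ne0$ for some target. Hence $\varphi$ does not omit $U$. ∎

**Proof of Corollary 11.** A function omits a set if and only if it omits each member. The first two claims thus follow from Theorems 9 and 10.

Every set that Algorithm 1 adds is contained in the core, by Definition 5. When the algorithm stops, each examined district has $L\neq\emptyset$, and all sets $L\cup a$ have witnesses containing $L$. By (G3), no constrained set of that district contains $L$. By Lemma 7, the output is closed, so it is the core. There are at most $|V|$ additions, and each search takes polynomial time.

For each $u$, condition (a) is checked by (N4). By (G3), condition (b) reduces to the tests $\{v,a\}\in\mathcal A(S_v)$ for $a\in F_v$. Conditions (c)–(e) are set inclusions and m-separations. All of these take polynomial time. ∎
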